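\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\Lz}{\|\boldsymbol{L_0}\|_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
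\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{What the Second Moment Is Worth:\\ Tight Complexity of Generalized SignSGD and a Separation from Signum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized SignSGD interpolates between Signum, at $\beta_2=0$, and an Adam-like method, at $\beta_2$ near one. Its original guarantee is best at $\beta_2=0$, whereas experiments prefer the other end. We explain this preference for objectives with a regular Hessian, after adding one safeguard that keeps each step below the learning rate and leaves Signum unchanged. With exact gradients and $\beta_1=\beta_2=\beta$ near one, the worst-case number of iterations needed to reach an $\eps$-stationary averaged iterate is
$\Theta\big((1-\beta)\eps^{-2}+(1-\beta)^{-1}\eps^{-3/2}\big)$.
Memory thus divides the classical cost by its length, up to an optimal length at which the cost is $\eps^{-7/4}$. Momentum alone cannot produce this gain: at $\beta_2=0$, every constant learning rate, every constant momentum, and every way of averaging the iterates needs $\Omega(\eps^{-2})$ iterations, already in dimension four. Our upper bound is in the $\ell_1$ norm, has no dimension or logarithmic factor, and allows unbounded smoothness. With one stochastic gradient per step and a floor on the normalizer, it becomes $\cO(\eps^{-7/4}+\|\bsig\|_1^2\eps^{-7/2})$.
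\end{abstract}

\section{Introduction}

Adam~\cite{adam} is often described as sign descent with momentum~\cite{balles,kunstner}. This description has no place for the hyperparameter $\beta_2$, which sets how long the normalizer remembers the past. Yet $\beta_2$ is nearly always chosen close to one, and carefully tuned Signum~\cite{signsgd} still trails Adam on language models~\cite{orvieto}.

The Generalized SignSGD algorithm of Crawshaw et al.~\cite{crawshaw} makes the question precise. It divides the momentum $\bm_t$ by the square root of a moving average of $\bm_t^2$. Setting $\beta_2=0$ gives exactly Signum, so one parameter isolates the effect of the second moment. Under a coordinate-wise relaxed smoothness condition they proved a complexity of order $\eps^{-2}+\sigma^2\eps^{-4}$, up to logarithms. Their bound deteriorates as $\beta_2$ grows, although their experiments selected $\beta_2=0.98$ or $0.999$. They left this discrepancy as an open problem.

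We show that the ordering reverses when the Hessian varies regularly. Our \textbf{first contribution} is a bound in which memory discounts the smoothness. We raise the second moment whenever a step would otherwise exceed the learning rate $\eta$, and we take $\beta_1=\beta_2=\beta$. A moving average $\bar\bx$ of the iterates then satisfies
\[
\E\|\nabla F(\bar\bx)\|_1=\cO\left(\frac{\Delta}{\eta T}+(1-\beta)\,\eta\Lz+\frac{H\eta^2}{(1-\beta)^2}+\sqrt{1-\beta}\,\|\bsig\|_1\right).
\]
Here $\Delta$ is the initial gap, and $\boldsymbol{L_0}$, $H$, $\bsig$ measure the smoothness, the variation of the Hessian, and the noise. For sign descent, the second term has no factor $1-\beta$.

An upper bound cannot say which hyperparameter is responsible for a gain. Our \textbf{second contribution} is a lower bound for every choice of $(\eta,\beta_1,\beta_2)$. With exact gradients it matches the upper bound for each $\beta$ near one. It also shows that at $\beta_2=0$ no tuning improves on $\eps^{-2}$, even if the best point in the convex hull of the iterates is returned. Within this family, the second moment therefore changes the exponent of the complexity from $2$ to $7/4$.

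Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:settings} states the assumptions. Section~\ref{sec:theory} presents the algorithm, the theorems, and the ideas of the proofs. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the Appendix.

\textbf{Notations} Vectors are bold, and $u_{t,j}$ is coordinate $j$ of $\bu_t$. For a sequence we write $\delta u_t=u_t-u_{t-1}$. We set $(u)_+=\max(u,0)$, $0/0=0$, $1/0=\infty$, and $\|A\|_{\infty\to1}=\max_{\|\bu\|_\infty\le1}\|A\bu\|_1$. The letters $c,C$ and the symbols $\cO,\Omega,\Theta$ involve only positive absolute constants.

\section{Related Works}
\label{sec:related}

\textbf{The Second Moment} Building $\bv_t$ from $\bm_t^2$ was studied in~\cite{adamomentum,crawshaw}. Taking a maximum inside the normalizer goes back to AdaMax~\cite{adam} and AMSGrad~\cite{amsgrad}. The choice $\beta_1=\beta_2$ is advocated for Adam by Orvieto and Gower~\cite{orvieto}. In the opposite direction to ours, Kim~\cite{kim} gives stochastic instances on which long memory slows Adam down. We know of no published result that determines the complexity of Generalized SignSGD as a function of its memory.

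\noindent\textbf{Acceleration under a Lipschitz Hessian} In Euclidean norm, $\eps^{-7/4}$ gradients suffice~\cite{carmon,lilin}, and Zhou~\cite{zhou} proved a matching lower bound for deterministic methods. Okamura et al.~\cite{okamura} obtained this rate for the heavy-ball differential equation by combining an energy identity with averaging. Our upper bound follows the same outline. Discrete restart-free methods appear in~\cite{hermant,ushiyama}. The trapezoidal rule was used in this context by Marumo and Takeda~\cite{marumo}, and discrete energies for heavy ball are studied in~\cite{verlet}.

With noise, $\eps^{-7/2}$ is attained by extrapolated momentum~\cite{nigt} and by online-to-nonconvex conversion~\cite{o2nc}. Related Adam-type and sign-based methods are analyzed in~\cite{adan,ahn,sun}. The guarantee closest to ours is the $\cO(\eps^{-7/4}+\sigma^2\eps^{-7/2})$ of Patitucci et al.~\cite{patitucci}, for a projected optimistic method under global Euclidean smoothness. We reach these exponents in the $\ell_1$ norm under unbounded smoothness, with no projection, extrapolation, or restart.

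\noindent\textbf{Lower Bounds for Sign Methods} A sign method can bounce across a nonsmooth valley without moving along it~\cite{karimireddy}, also with momentum~\cite{parshakova}. Tao et al.~\cite{tao} bound Signum from below on smooth problems. Their deterministic instances are a ramp and a quadratic whose minimizer misses the lattice of iterates. We reuse the valley and the ramp. The lattice obstruction disappears once iterates may be averaged, and simple bouncing is filtered out as $\beta_1\to1$, so further constructions are needed.

\section{Settings and Preliminaries}
\label{sec:settings}

We minimize $F:\R^d\to\R$ from a starting point $\bx_1$.

\begin{assumption}\label{a:gap}
$F$ is twice continuously differentiable and $F(\bx_1)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{a:smooth}
There are $\boldsymbol{L_0}\in[0,\infty)^d$ and $L_1\ge0$ such that, whenever $\|\by-\bx\|_\infty\le1/L_1$,
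\[
\sum_{j=1}^d\Big(|\partial_jF(\by)-\partial_jF(\bx)|-L_{0,j}\|\by-\bx\|_\infty\Big)_+\le L_1\|\nabla F(\bx)\|_1\|\by-\bx\|_\infty .
\]
\end{assumption}

The condition of~\cite{crawshaw} bounds $|\partial_jF(\by)-\partial_jF(\bx)|$ by $(L_{0,j}/\sqrt d+L_{1,j}|\partial_jF(\bx)|)\|\by-\bx\|_2$ for nearby points. It implies Assumption~\ref{a:smooth} with the same $\boldsymbol{L_0}$ and $L_1=\sqrt d\max_jL_{1,j}$. The norm version of relaxed smoothness~\cite{zhang} is covered too, with dimension-dependent constants. Our one additional hypothesis is a relaxed Lipschitz condition on the Hessian, of the kind used in~\cite{xie,sun}.

\begin{assumption}\label{a:hess}
There is $H\ge0$ such that, whenever $\|\by-\bx\|_\infty\le1/L_1$,
\[
\|\nabla^2F(\by)-\nabla^2F(\bx)\|_{\infty\to1}\le H(\bx)\|\by-\bx\|_\infty,\qquad H(\bx):=H+L_1^2\|\nabla F(\bx)\|_1 .
\]
\end{assumption}

Sharing $L_1$ between the two assumptions loses nothing, since both get weaker as $L_1$ grows. They give the following estimates.

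\begin{lemma}\label{l:taylor}
Under Assumptions~\ref{a:gap}--\ref{a:hess}, if $\|\bu\|_\infty\le r\le1/L_1$, then
\begin{align}
F(\bx+\bu)-F(\bx)&\le\langle\nabla F(\bx),\bu\rangle+\tfrac12\big(\Lz+L_1\|\nabla F(\bx)\|_1\big)r^2,\label{e:descent}\\
F(\bx+\bu)-F(\bx)&\le\tfrac12\langle\nabla F(\bx)+\nabla F(\bx+\bu),\bu\rangle+\tfrac18H(\bx)r^3,\label{e:trap}\\
\|\nabla F(\bx+\bu)-\nabla F(\bx)-\nabla^2F(\bx)\bu\|_1&\le\tfrac12H(\bx)r^2.\label{e:lin}
\end{align}
\end{lemma}

The noise model is that of~\cite{crawshaw}.

\begin{assumption}\label{a:noise}
The oracle returns $\bg_t=\nabla F(\bx_t)+\bxi_t$, where $\bxi_t$ has mean zero given the past and $|\xi_{t,j}|\le\sigma_j$ almost surely.
\end{assumption}

\section{Generalized SignSGD with Bounded Steps}
\label{sec:theory}

\begin{algorithm}[H]
\caption{Generalized SignSGD with bounded steps (vector operations act on each coordinate)}\label{alg}
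\begin{algorithmic}[1]
\State Inputs: $\bx_1$, learning rate $\eta>0$, parameters $\beta_1,\beta_2\in[0,1)$, floor $\bz\in[0,\infty)^d$
\State $\bm_0=0$, $\bv_0=\bz^2$
\For{$t=1,\dots,T$}
\State $\bm_t=\beta_1\bm_{t-1}+(1-\beta_1)\bg_t$, \quad $\bb_t=\max(|\bm_t|,\bz)$
\State $\bv_t=\max\big(\beta_2\bv_{t-1}+(1-\beta_2)\bb_t^2,\ \bb_t^2\big)$
\State $\bx_{t+1}=\bx_t-\eta\,\bm_t/\sqrt{\bv_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

The floor is needed only for noise. With $\bz=0$, Algorithm~\ref{alg} differs from that of~\cite{crawshaw} only by the maximum in line 5, which acts exactly when a coordinate would move by more than $\eta$. It is then unaffected by multiplying $F$ by a positive constant, and at $\beta_2=0$ it is Signum. Throughout, we write
\[
\alpha=1-\beta_1,\qquad \ba_t=\sqrt{\bv_t},\qquad \bs_t=\bm_t/\ba_t\in[-1,1]^d .
\]

\subsection{Theoretical Convergence Analysis}

\begin{theorem}\label{t:upper}
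There is an absolute constant $c_0>0$ with the following property. Under Assumptions~\ref{a:gap}--\ref{a:noise}, let $\beta_1=\beta_2=1-\alpha$ with $\alpha\le1/400$ and $\eta L_1\le c_0\alpha$. Put $W=\lceil1/\alpha\rceil$ and $\bar\bx_t=\frac1W\sum_{i=t-W+1}^t\bx_i$. For every $T\ge2W$, Algorithm~\ref{alg} satisfies
\[
\frac1{T-W+1}\sum_{t=W}^T\E\|\nabla F(\bar\bx_t)\|_1=\cO\left(\frac{\Delta}{\eta T}+\alpha\eta\Lz+\frac{H\eta^2}{\alpha^2}+Z\right),
\]
where $Z=\sum_j(\zeta_j+\alpha\sigma_j^2/\zeta_j)$. For $\bz=\sqrt\alpha\,\bsig$ we have $Z=2\sqrt\alpha\|\bsig\|_1$.
\end{theorem}

\begin{corollary}\label{c:rate}
Let $H>0$ and $\eps\le\min(H/L_1^2,(H\Delta^2)^{1/3})$. For a small absolute constant $c$, choose
\[
\alpha=c\min\left(1,\frac{(H\eps)^{1/4}}{\Lz^{1/2}},\frac{\eps^2}{\|\bsig\|_1^2}\right),\qquad\eta=c\alpha\sqrt{\frac\eps H},\qquad\bz=\sqrt\alpha\,\bsig .
\]
Then a uniformly chosen $\bar\bx_t$ has $\E\|\nabla F(\bar\bx_t)\|_1\le\eps$ after
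\[
T=\cO\left(\frac{\Delta H^{1/2}}{\eps^{3/2}}+\frac{\Delta\Lz^{1/2}H^{1/4}}{\eps^{7/4}}+\frac{\Delta H^{1/2}\|\bsig\|_1^2}{\eps^{7/2}}\right)
\]
iterations, each using one stochastic gradient.
\end{corollary}

Indeed, these choices make each of the last three terms in Theorem~\ref{t:upper} a small multiple of $\eps$, and $T=\lceil C\Delta/(\eta\eps)\rceil\ge2W$ handles the first. The constant $L_1$ affects only the range of $\eps$, and $\boldsymbol{L_0}$ is absent from the noise term. The analysis of~\cite{crawshaw} for $\beta_2>0$ assumes bounded gradients on a sublevel set, which we do not need.

We turn to lower bounds. Let $\mathcal F$ be the set of pairs $(F,\bx_1)$, in any dimension, that satisfy Assumptions~\ref{a:gap}--\ref{a:hess} with $\Delta=\Lz=H=1$ and $L_1=0$. On this class we use exact gradients and $\bz=0$.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ with the following property. For every $\eps\le c$, $\eta>0$, and $\beta_1,\beta_2\in[0,1)$, some instance in $\mathcal F$ with $d\le4$ has $\|\nabla F\|_1>\eps$ on the whole convex hull of $\bx_1,\dots,\bx_T$ whenever
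\[
T\le c\max\left(\frac{1-\beta_1}{\eps^2},\ \frac1{(1-\min(\beta_1,\beta_2))\,\eps^{3/2}}\right).
\]
If $\beta_2=0$, the same holds for all $T\le c\,\eps^{-2}$, whatever the value of $\beta_1$.
\end{theorem}

Let $T^*(\eps;\beta_1,\beta_2)$ be the least $T$ for which some learning rate puts a point with $\|\nabla F\|_1\le\eps$ in the convex hull of the first $T$ iterates, on every instance in $\mathcal F$. The two theorems determine it at both settings of interest.

\begin{theorem}\label{t:law}
For $\eps\le c$, uniformly over $\beta\in[0.9975,1)$,
\[
T^*(\eps;\beta,\beta)=\Theta\left(\frac{1-\beta}{\eps^2}+\frac1{(1-\beta)\,\eps^{3/2}}\right),
\qquad\text{whereas}\qquad
\inf_{\beta_1}T^*(\eps;\beta_1,0)=\Theta\left(\frac1{\eps^2}\right).
\]
The first expression has its minimum $\Theta(\eps^{-7/4})$ at $1-\beta=\Theta(\eps^{1/4})$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{t:lower}. The first upper bound is Theorem~\ref{t:upper} with $\eta=c\min(\eps/\alpha,\alpha\sqrt\eps)$. For the second, take $\beta_1=0$ and $\eta=\eps$. By~\eqref{e:descent}, each step from a point with $\|\nabla F\|_1>\eps$ lowers $F$ by at least $\eps^2/2$.
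\end{proof}

\textbf{Remark 1} With exact gradients, the tuning uses $\boldsymbol{L_0}$ only through its sum, so the method adapts to how curvature is spread over the coordinates. With noise, the common floor $\zeta_j=\sqrt{\alpha/d}\,\|\bsig\|_2$ avoids knowing each $\sigma_j$, at the price of replacing $\|\bsig\|_1$ by $\sqrt d\|\bsig\|_2$.

\textbf{Remark 2} On a function of the diagonal of a matrix, exactly orthogonalized momentum coincides with Signum, a reduction used in~\cite{parshakova}. The $\Omega(\eps^{-2})$ bound thus also applies to this idealized form of Muon.

Theorem~\ref{t:upper} rests on a deterministic inequality for a single coordinate. It makes no reference to an objective function.

\begin{lemma}\label{l:key}
Run lines 4--5 of Algorithm~\ref{alg} on real numbers $g_1,\dots,g_T$, with $\beta_1=\beta_2=1-\alpha$, $\alpha\le1/400$, and $T\ge1/\alpha$. Suppose $|\delta g_t|\le D+e_t$ for $2\le t\le T$, where $D,e_t\ge0$. Then
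\[
\frac18\sum_{t=1}^Ta_t\le\sum_{t=1}^{T-1}(g_t+g_{t+1})s_t+C\Big((\alpha D+\zeta)T+|g_1|+\sum_{t=2}^Te_t\Big).
\]
\end{lemma}

\begin{proof}[Proof sketch of Theorems~\ref{t:upper} and~\ref{t:lower}]
By~\eqref{e:trap}, the sum $\sum_t\langle\bg_t+\bg_{t+1},\bs_t\rangle$ measures the decrease of $F$ with no second-order error. Summation by parts compares it with $\sum_t\|\ba_t\|_1$, and the comparison fails only where a direction $s_t$ changes abruptly. Since the gradient has increments of size $D\approx\eta L_{0,j}$, this requires $a_t=\cO(\alpha D)$. The loss at such steps is controlled by the total variation of $a_t$. Here memory matters: $a_t$ falls by at most a fraction $1-\beta_2$ per step, so it cannot rise often. The cost per step is then $\alpha D$ instead of $D$. Finally, small momentum makes the average gradient over a window small, and~\eqref{e:lin} transfers this to the average point.

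For the lower bound we construct functions on which the gradient stays large while $F$ falls slowly. When $\alpha$ is small, inertia carries the iterates over ripples of slope $\eps$. Otherwise we use a tilted quadratic valley. There Signum has an exact orbit whose period is of order $\alpha^{-1/2}$. Its momentum oscillates with amplitude up to order $\eta$, however small $\alpha$ is, and it advances only $\cO(\eps)$ per step. To reach this orbit from $\bm_0=0$, we use an extra coordinate as a clock that switches the valley on gradually.
\end{proof}

\section{Conclusion and Limitations}
\label{sec:conclusion}

For Generalized SignSGD with bounded steps, we determined the deterministic complexity as a function of $\beta_1=\beta_2$. We also proved that no tuning at $\beta_2=0$ recovers the resulting speedup. This gives a worst-case reason to choose $\beta_2$ close to one.

\noindent\textbf{Limitations} First, the upper bound uses $|s_{t,j}|\le1$. We have not proved it for the recursion of~\cite{crawshaw} without the maximum, or for Adam. It also needs Assumption~\ref{a:hess} and concerns averaged iterates. Second, the lower bounds assume constant hyperparameters and exact gradients, so we do not claim that the improved noise term is due to $\beta_2$. Third, the bounds are tight for this algorithm at $\beta_2=\beta_1$ and for tuned Signum. Other pairs $(\beta_1,\beta_2)$ remain open, and the Euclidean lower bound of~\cite{zhou} does not directly give optimality among all algorithms under Assumption~\ref{a:smooth}. Finally, our absolute constants are large and we ran no experiments. The results describe how the cost scales with $1-\beta$, and do not certify a gain at a particular value such as $0.999$.

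\appendix
\section{Appendix}

\subsection{Properties of the Objective and of the Normalizer}

\begin{proof}[Proof of Lemma~\ref{l:taylor}]
For $w\in[0,1]$, Assumption~\ref{a:smooth} gives
\[
\|\nabla F(\bx+w\bu)-\nabla F(\bx)\|_1\le(\Lz+L_1\|\nabla F(\bx)\|_1)wr,
\]
and Assumption~\ref{a:hess} gives $\|(\nabla^2F(\bx+w\bu)-\nabla^2F(\bx))\bu\|_1\le H(\bx)wr^2$. Integrating over $w$ yields~\eqref{e:descent} and~\eqref{e:lin}. For $\phi(w)=F(\bx+w\bu)$, integration by parts gives
\[
\phi(1)-\phi(0)-\frac{\phi'(0)+\phi'(1)}2=\int_0^1\big(\tfrac12-w\big)\big(\phi''(w)-\phi''(0)\big)dw\le H(\bx)r^3\int_0^1\big|\tfrac12-w\big|w\,dw .
\]
The last integral equals $1/8$, which proves~\eqref{e:trap}.
\end{proof}

Now fix a coordinate and drop its index. Set $b_0=\zeta$, and note that $s_0=0$ and $m_t=a_ts_t$. For all $\beta_1,\beta_2$, line 5 gives
\begin{equation}\label{e:norm}
|m_t|\le b_t\le a_t\le\max_{i\le t}b_i,\qquad a_t\ge\beta_2a_{t-1}.
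\end{equation}
Call step $t$ \emph{rising} if $b_t\ge a_{t-1}$, in which case $a_t=b_t$. Otherwise call it \emph{falling}, in which case
\begin{equation}\label{e:fall}
a_{t-1}^2-a_t^2=(1-\beta_2)(a_{t-1}^2-b_t^2).
\end{equation}
In particular, if $\zeta=0$ and $|m_i|$ is nondecreasing up to time $t$, then $s_t=\operatorname{sign}(m_t)$. In a rising step, $0\le\delta a_t\le\delta b_t\le|\delta m_t|$. At every step, therefore,
\begin{equation}\label{e:incr}
|\delta a_t|\le\max\big(|\delta m_t|,(1-\beta_2)a_{t-1}\big),\qquad a_t\,\delta s_t=\delta m_t-s_{t-1}\delta a_t .
\end{equation}
Multiplying $\alpha g_t=\delta m_t+\alpha m_{t-1}$ by $s_t+s_{t-1}$ gives the identity behind both theorems:
\begin{equation}\label{e:energy}
\alpha g_t(s_t+s_{t-1})=a_ts_t^2-a_{t-1}s_{t-1}^2+s_ts_{t-1}\,\delta a_t+\alpha a_{t-1}s_{t-1}(s_t+s_{t-1}).
\end{equation}

\subsection{Proof of the Lower Bound}

Fix $\eta,\beta_1,\beta_2$ and a sufficiently small $\eps$. Gradients are exact and $\bz=0$. A \emph{trap of rate $r$} is a $C^2$ function $F$ on $\R^d$, $d\le4$, together with a starting point, such that:
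\begin{itemize}
\item $\nabla F$, $\nabla^2F$, and the Lipschitz constant of $\nabla^2F$ are $\cO(1)$ on $\R^d$;
\item for every $T$ and every $\bp$ in the convex hull of $\bx_1,\dots,\bx_T$,
\[
\|\nabla F(\bp)\|_1\ge c\eps\qquad\text{and}\qquad F(\bp)\ge F(\bx_1)-C(1+rT).
\]
\end{itemize}

\begin{lemma}\label{l:reduce}
A trap of rate $r$ yields an instance in $\mathcal F$ with $\|\nabla F\|_1=\Omega(\eps)$ on the convex hull of the first $T$ iterates, for all $T\le1/r$.
\end{lemma}
\begin{proof}
Normalize $F(\bx_1)=0$. Fix a smooth nondecreasing $\Phi$ that is the identity on $[-2C-1,\infty)$ and constant on $(-\infty,-2C-2]$. Then $\Phi\circ F$ agrees with $F$ near the hull, so it has the same first $T$ iterates. Its initial gap and derivative bounds are $\cO(1)$. Dividing it by a large absolute constant puts it in $\mathcal F$ and leaves the iterates unchanged.
\end{proof}

The ramp $F(p)=-\eps p$ is a trap of rate $\eta\eps$. We construct three more. Below, $c_1\in(0,1/4]$ is an absolute constant fixed in the proof of Lemma~\ref{l:ripple}.

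\begin{lemma}[Large steps]\label{l:large}
If $\eta\ge c_1\sqrt\eps$, there is a trap of rate $0$.
\end{lemma}
\begin{proof}
Choose $\ell\in[c_1\sqrt\eps,2c_1\sqrt\eps]$ such that $\eta/\ell$ is an integer. Start at the origin, with
\[
F(\bp)=-\frac{\eps\ell}{2\pi}\left[\sin\Big(\frac{2\pi p_1}\ell+\frac\pi4\Big)+\sin\Big(\frac{2\pi p_2}\ell-\frac\pi4\Big)\right].
\]
This function and its first three derivatives are $\cO(1)$. Its gradient equals $-\frac\eps{\sqrt2}(1,1)$ on $\eta\mathbb Z^2$. By induction $|m_{t,j}|$ is nondecreasing and $\bx_t=\eta(t-1)(1,1)$. On the diagonal, $\|\nabla F\|_1\ge\eps$, because $|\cos(w+\frac\pi4)|+|\cos(w-\frac\pi4)|\ge1$ for all $w$.
\end{proof}

Define $\bar\alpha=\alpha$ if $\beta_2=0$, and $\bar\alpha=\max(\alpha,1-\beta_2)$ otherwise.

\begin{lemma}[Ripples]\label{l:ripple}
If $\bar\alpha\sqrt\eps/c_1\le\eta\le c_1\sqrt\eps$, there is a trap of rate $\bar\alpha\eps^{3/2}$.
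\end{lemma}
\begin{proof}
We take $F(\bp)=f_1(p_1)+f_2(p_2)+f_3(p_3)$ and start at the origin. We prescribe the momentum of the first two coordinates and then fit $f_1,f_2$ to it.

\textbf{Step 1: the trajectory.} Let $n$ be a multiple of $4$ with $n\eta\in[\sqrt\eps,2\sqrt\eps]$. Then $n\ge1/c_1$ and $\bar\alpha n\le2c_1$. Let $\kappa\le1/2$ be a small absolute constant, chosen before $c_1$, and let $\mu=\alpha n\eps/\kappa$. With $u_1=1$ and $u_2=5/4$, define the $C^3$ functions
\[
\phi_j(u)=\begin{cases}1-(1-u)^4,&0\le u\le1,\\ 1,&1\le u\le u_j,\\ 1-\kappa\sin^4(\pi(u-u_j)),&u\ge u_j.\end{cases}
\]
Prescribe $m_{t,j}=-\mu\phi_j(t/n)$ for $t\ge0$. This momentum is produced by the gradients $g_{t,j}=\delta m_{t,j}/\alpha+m_{t-1,j}$, whose differences of order $i=0,1,2$ are $\cO(\eps/n^i)$.

For $1\le t\le u_jn$ we have $s_{t,j}=-1$. Afterwards $(1-\kappa)\mu\le|m_{t,j}|\le a_{t,j}\le\mu$, so $-s_{t,j}\in[1-\kappa,1]$. Moreover $|\delta s_{t,j}|=\cO(1/n)$ for $t\ge2$. This is trivial if $\beta_2=0$, and otherwise follows from~\eqref{e:incr} and $\bar\alpha n\le1$. From time $5n/4$ on, the pair $(m,a)$ of the second coordinate repeats that of the first with delay $n/4$. Hence
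\begin{equation}\label{e:strip}
|x_{t,1}-x_{t,2}|\le\kappa\eta n/4\qquad\text{for all }t.
\end{equation}

\textbf{Step 2: the function.} Drop the index $j$. Let $h_t=x_{t+1}-x_t\in[\eta/2,\eta]$ and $d_t=(g_{t+1}-g_t)/h_t$. Step 1 gives $d_t=\cO(\eps/(n\eta))=\cO(\sqrt\eps)$ and $d_{t+1}-d_t=\cO(\eps/(n^2\eta))=\cO(\eta)$. The polynomial $\chi(u)=u^2(u-1)(5u-3)/2$ satisfies $\chi(0)=\chi(1)=\chi'(0)=0$, $\chi'(1)=1$, and $\int_0^1\chi=0$. On $[x_t,x_{t+1}]$ define
\[
f'(p)=g_t+d_t(p-x_t)+(d_{t+1}-d_t)\,h_t\,\chi\big((p-x_t)/h_t\big).
\]
Then $f'(x_t)=g_t$, and $f''$ is continuous, $\cO(1)$, and $\cO(1)$-Lipschitz. Extend $f$ to $p<0$ with derivative bounds $\cO(1)$. The algorithm now follows the prescribed trajectory. Also $f'=g_t+\cO(\eps/n)$ on $[x_t,x_{t+1}]$.

\textbf{Step 3: slow descent.} Since $\int_0^1\chi=0$,
\[
f(x_T)-f(x_1)=-\frac\eta2\sum_{t<T}(g_t+g_{t+1})s_t=-\frac\eta2\Big(\sum_{t\le T}g_t(s_t+s_{t-1})-g_Ts_T\Big).
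\]
Apply~\eqref{e:energy}. If $\beta_2=0$, then $s_ts_{t-1}=1$ for $t\ge2$, so $\sum_ts_ts_{t-1}\delta a_t$ telescopes to $\cO(\mu)$. Otherwise~\eqref{e:norm} gives $\sum_{t\le T}|\delta a_t|\le\mu+2\bar\alpha\mu T$. In both cases
\[
|f(x_T)-f(x_1)|=\cO\big(\eta\mu(1+\bar\alpha T)/\alpha\big)=\cO\big(\eps^{3/2}(1+\bar\alpha T)\big).
\]
Between consecutive iterates $f$ varies by $\cO(\eps\eta)$, so this bound holds on all of $[x_1,x_T]$.

\textbf{Step 4: large gradients.} Let $\bp$ be in the hull and suppose $p_1\ge2n\eta$. Choose $t_j$ with $p_j\in[x_{t_j,j},x_{t_j+1,j}]$. Inequality~\eqref{e:strip} passes to convex combinations, so $|t_1-t_2|\le\kappa n+4$. Also $t_1\ge2n$, so $t_j-1\ge u_jn$ for both $j$ when $\kappa$ and $c_1$ are small. With $w(u)=\frac d{du}\sin^4(\pi u)$, we obtain
\[
f_j'(p_j)=\eps\,w(t_j/n-u_j)+\cO(\eps/n+\mu).
\]
The periodic functions $w(u)$ and $w(u-1/4)$ have no common zero. We can therefore fix $\kappa$ so that $|w(u)|+|w(u'-1/4)|\ge c$ whenever $|u-u'|\le2\kappa$. For this $\kappa$ the error above is $\cO(c_1\eps)$. Taking $c_1$ small gives $|f_1'(p_1)|+|f_2'(p_2)|\ge c\eps/2$.

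The third coordinate covers the case $p_1<2n\eta$. Let $f_3'$ equal $-\eps$ on $(-\infty,1]$, increase smoothly to $0$ on $[1,2]$, and vanish afterwards. Then $0\le x_{t,3}\le\eta(t-1)\le2x_{t,1}$. So $0\le p_3\le4n\eta\le1$ and $|f_3'(p_3)|=\eps$. This coordinate lowers $F$ by at most $2\eps$.
\end{proof}

The last trap is built on the tilted valley $V(\bp)=\frac Q2(p_1-p_2)^2-\eps(p_1+p_2)$. A \emph{steady orbit of speed $\nu$} is a solution $(\bx_t^*,\bm_t^*,\bv_t^*)_{t\in\mathbb Z}$ of lines 4--6 on $V$, for some $0<Q=\cO(1)$, such that $0\le\nu\le2$ and
\begin{equation}\label{e:orbit}
\|\bm_t^*\|_\infty=\cO(\eta),\qquad|x_{t,1}^*-x_{t,2}^*|+|x_{t,1}^*+x_{t,2}^*-\nu\eta t|=\cO(\eta/\sqrt\alpha).
\end{equation}

\begin{lemma}[Steady orbits]\label{l:orbit}
(a) If $\alpha\eta\ge3\eps$, there is a steady orbit with $\nu\eta\le2\eps/\alpha$.
(b) If $\beta_2=0$ and $\eta>\eps$, there is a steady orbit with $\nu\eta\le2\eps$.
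\end{lemma}
\begin{proof}
Write $y_t=x_{t,1}^*-x_{t,2}^*$. The momentum $\bm_t^*=(P_t-\eps,-P_t-\eps)$ satisfies line 4 exactly when
\begin{equation}\label{e:P}
P_t=\beta_1P_{t-1}+\alpha Qy_t .
\end{equation}

(a) Let $P=\alpha\eta$ and $P_t=(-1)^tP$. Each coordinate of $\bm_t^*$ alternates between $-(P+\eps)$ and $P-\eps$. The first kind of step is rising, with direction $-1$. The second is falling, with direction
\[
\rho=\frac{P-\eps}{\sqrt{\beta_2(P+\eps)^2+(1-\beta_2)(P-\eps)^2}}\in\left[\frac{P-\eps}{P+\eps},1\right].
\]
So we may take $y_t=(-1)^t\eta(1+\rho)/2$, and~\eqref{e:P} holds with $Q=2(1+\beta_1)/(1+\rho)\le4$. The sum of the coordinates grows by $\eta(1-\rho)\le2\eps/\alpha$ at each step. Thus~\eqref{e:orbit} holds with $\nu=1-\rho$.

(b) If $|P_t|>\eps$, Signum changes $y_t$ by $-2\eta\operatorname{sign}(P_t)$ and keeps the sum of the coordinates. If $|P_t|<\eps$, it keeps $y_t$ and raises the sum by $2\eta$; call this a pause. Set
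\[
N=\max\big(1,\lfloor1/(3\sqrt\alpha)\rfloor\big),\qquad K=\lfloor N\eps/\eta\rfloor\le N-1,\qquad n=N+K .
\]
Then $1/36\le\alpha N^2\le1$, and $\alpha N^2\le1/9$ unless $N=1$. We look for an orbit with $K$ pauses followed by $N$ moves in each half period. Accordingly, put $y_t=2\eta Y_t$, where
\[
Y_t=N/2\quad(0\le t\le K),\qquad Y_{K+i}=N/2-i\quad(0\le i\le N),\qquad Y_{t+n}=-Y_t .
\]
Let $U_t=\sum_{i\ge0}\beta_1^iY_{t-i}$, so that $U_t=\beta_1U_{t-1}+Y_t$ and $U_{t+n}=-U_t$. With $\theta=N(2K+1)/8$, we claim that $|U_t|\le N^2$ and
\begin{equation}\label{e:pattern}
|U_t|<\theta\quad(0\le t<K),\qquad U_t>\theta\quad(K\le t<n).
\end{equation}
If $N=1$, then $K=0$ and $U_0=1/(2+2\beta_1)\in(1/4,1/2]$, as required. Otherwise consider the solution of $q_t=q_{t-1}+Y_t$ with $q_{t+n}=-q_t$, namely
\[
q_t=\frac{N(2t+1-K)}4\quad(-1\le t\le K),\qquad q_{K+i}=\frac{N(K+1)}4+\frac{i(N-1-i)}2\quad(0\le i<N).
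\]
It satisfies the inequalities in~\eqref{e:pattern} with margin at least $N/8$, and $|q_t|\le N^2/2$. Now $U_t-q_t=\beta_1(U_{t-1}-q_{t-1})-\alpha q_{t-1}$. Iterating this $n$ times and using antiperiodicity gives
\[
(1+\beta_1^n)|U_t-q_t|\le\alpha nN^2/2\le\alpha N^3\le N/9,
\]
which proves the claim.

Take $P_t=\eps U_t/\theta$ and $Q=\eps/(2\alpha\eta\theta)$. Then~\eqref{e:P} holds, and by~\eqref{e:pattern} Signum makes exactly the prescribed moves. Since $2K+1>N\eps/\eta$, we have $Q\le4/(\alpha N^2)\le144$ and $|P_t|\le8\eta$. The speed $\nu=2K/n$ satisfies $\nu\eta\le2\eps$. The second bound in~\eqref{e:orbit} follows from $K<N\le\alpha^{-1/2}$.
\end{proof}

These orbits do not start from zero momentum. The next lemma removes this obstacle.

\begin{lemma}[Reaching the orbit]\label{l:reach}
If $\alpha\ge\sqrt\eps$ and $\eta\le\sqrt\eps$, each orbit of Lemma~\ref{l:orbit} yields a trap of rate $\eps\nu\eta$.
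\end{lemma}
\begin{proof}
Fix a smooth nondecreasing $\Lambda$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Fix a smooth compactly supported $\psi$ with $\psi(u)=u$ on $[-1,1]$. Let $\gamma=c_2\alpha$ for a small absolute constant $c_2$, and put $\lambda(\tau)=\Lambda(\gamma\tau)$ and $\lambda_t=\lambda(\eta t)$. On $\R^3$ define
\[
F_0(p_1,p_2,\tau)=\lambda(\tau)\Big[\frac Q2\psi(p_1-p_2)^2-\eps\,\psi(p_1+p_2-\nu\tau)\Big]-\eps\nu\int_0^\tau\lambda .
\]
Its first three derivatives are $\cO(1)$. Where both arguments of $\psi$ lie in $(-1,1)$, its gradient in $(p_1,p_2)$ is $\lambda(\tau)\nabla V$, and $\partial_\tau F_0$ is $\lambda'(\tau)$ times the bracket.

\textbf{Step 1: the trajectory.} Give the third coordinate the constant gradient $-\gamma\eta^2$ and start it at $\eta$, so that $\tau_t=\eta t$. For $j=1,2$ prescribe $m_{t,j}=\lambda_tm_{t,j}^*$, with one exception: for orbit (a), use $\lambda_{t-1}$ in place of $\lambda_t$ when $m_{t,j}^*>0$. Note that $\bm_0=0$.

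For $t\ge2$, the resulting directions are those of the steady orbit. For (b) this holds because $\lambda_t>0$. For (a), a step with $m_{t,j}^*<0$ is rising because $\lambda$ is nondecreasing. In the next step, the momentum and the normalizer carry the same factor $\lambda_t$, so the direction is $\rho$. We may therefore choose the starting point, within $\eta$ of $\bx_1^*$ in the first two coordinates, so that $(x_{t,1},x_{t,2})=\bx_t^*$ for all $t\ge2$. Since $\eta/\sqrt\alpha\le\eps^{1/4}$,~\eqref{e:orbit} shows that both arguments of $\psi$ lie in $(-1,1)$ on the hull.

\textbf{Step 2: the function.} For $j=1,2$, the gradient that produces this momentum is
\[
g_{t,j}=(m_{t,j}-\beta_1m_{t-1,j})/\alpha=\lambda_t\,\partial_jV(\bx_t^*)+\cO(\gamma\eta^2/\alpha),
\]
because $\delta\lambda_t=\cO(\gamma\eta)$ and $\|\bm_t^*\|_\infty=\cO(\eta)$. The displacement of the starting point changes $\lambda_1\nabla V$ by $\cO(\gamma\eta^2)$. At the iterates the bracket is $\cO(\eta^2/\alpha)$, by~\eqref{e:orbit} and $\eps\le\eta$. Hence $\be_t=\bg_t-\nabla F_0(\bx_t)$ is $\cO(c_2\eta^2)$ in all three coordinates, with an implied constant independent of $c_2$.

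Fix a smooth $B$ on $\R^3$ that equals $1$ near the origin and is supported in $(-\frac12,\frac12)^3$. Set
\[
F_1(\bp)=F_0(\bp)+\sum_{t\ge1}\langle\be_t,\bp-\bx_t\rangle\,B\big((\bp-\bx_t)/\eta\big).
\]
The summands have disjoint supports, since $\tau_t=\eta t$. Their derivatives of order $i=0,1,2,3$ are $\cO(c_2\eta^{3-i})$. Moreover $\nabla F_1(\bx_t)=\bg_t$, so the algorithm follows the prescribed trajectory exactly.

\textbf{Step 3: the trap.} Add a fourth coordinate started at $0$, and let $F=F_1+f(p_4)$. Here $f'$ equals $-\eps$ up to $1/\gamma$, increases smoothly to $0$ over a unit interval, and vanishes afterwards. On the hull, $0\le p_4\le\tau$. If $\tau\le1/\gamma$, then $|\partial_4F|=\eps$. Otherwise $\lambda(\tau)=1$, and
\[
|\partial_1F+\partial_2F|\ge2\eps-\cO(c_2\eta^2)\ge\eps
\]
for small $c_2$. The fourth coordinate lowers $F$ by at most $\eps(1+1/\gamma)=\cO(1)$, because $\alpha\ge\sqrt\eps$. On the hull of $T$ iterates, the integral in $F_0$ lowers it by at most $\eps\nu\eta T$. All other terms are $\cO(1)$.
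\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
By Lemma~\ref{l:large} we may assume $\eta\le c_1\sqrt\eps$. We have traps of the following rates.
\begin{enumerate}
\item Always $\cO(\bar\alpha\eps^{3/2})$: use the ramp if $\eta<\bar\alpha\sqrt\eps/c_1$, and Lemma~\ref{l:ripple} otherwise.
\item $\cO(\eps^2/\alpha)$ if $\alpha\ge\sqrt\eps$: use the ramp if $\alpha\eta<3\eps$, and Lemmas~\ref{l:orbit}(a) and~\ref{l:reach} otherwise.
\item $\cO(\eps^2)$ if $\alpha\ge\sqrt\eps$ and $\beta_2=0$: use the ramp if $\eta\le\eps$, and Lemmas~\ref{l:orbit}(b) and~\ref{l:reach} otherwise.
\end{enumerate}
If $\alpha<\sqrt\eps$, the first rate is already $\cO(\eps^2/\alpha)$. If in addition $\beta_2=0$, it is $\cO(\eps^2)$, since then $\bar\alpha=\alpha$. So the last two rates hold for every $\alpha$. Finally, $\bar\alpha\le1-\min(\beta_1,\beta_2)$. Apply Lemma~\ref{l:reduce} to the trap of smallest rate, with $\eps$ replaced by a large constant multiple of itself.
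\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Let $k=200$, so that $\alpha k\le1/2$ and $T\ge k$. For $t\ge k$ put $E_t=\sum_{i=t-k+2}^te_i$. Let $h=80k\alpha D+2\zeta$. Call step $t$ \emph{calm} if $t\ge k$ and $a_t>\max(h,80\alpha E_t)$.

\textbf{Step 1: the direction changes little at calm steps.} Let $t\ge k$. For $t-k\le i\le t$,~\eqref{e:norm} gives $|m_i|\le a_i\le(1-\alpha)^{-k}a_t\le2a_t$. Hence
\[
\alpha\Big|\sum_{i=t-k+1}^tg_i\Big|=\Big|m_t-m_{t-k}+\alpha\sum_{i=t-k+1}^tm_{i-1}\Big|\le4a_t .
\]
Each $g_i$ in this sum is within $kD+E_t$ of $g_t$, so
\begin{equation}\label{e:g}
\alpha|g_t|\le4a_t/k+\alpha(kD+E_t).
\end{equation}
At a calm step it follows that
\[
|\delta m_t|\le\alpha|g_t|+\alpha|m_{t-1}|\le\Big(\frac5k+\frac1{80}+\frac1{80}\Big)a_t=\frac{a_t}{20}.
\]
Then~\eqref{e:incr} gives $|\delta a_t|\le a_t/20$ and $|\delta s_t|\le1/10$.

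\textbf{Step 2: calm steps make progress.} With $K_t=a_t(s_t^2+\frac12)$, identity~\eqref{e:energy} reads
\begin{equation}\label{e:R}
\alpha g_t(s_t+s_{t-1})=\delta K_t+R_t,\qquad R_t=\big(s_ts_{t-1}-\tfrac12\big)\delta a_t+\alpha a_{t-1}s_{t-1}(s_t+s_{t-1}).
\end{equation}
We claim that $R_t\ge\alpha a_{t-1}/8$ at every calm step.

If the step is rising, then $a_t=b_t>\zeta$, so $|s_t|=1$ and $s_ts_{t-1}\ge9/10$. Since $\delta a_t\ge0$, the claim follows.

If it is falling, write $\delta a_t=-\omega\alpha a_{t-1}$, where $\omega\in[0,1]$ by~\eqref{e:norm}. From~\eqref{e:fall} and $2\zeta<a_t\le a_{t-1}$,
\[
\omega\ge\frac12\Big(1-\frac{b_t^2}{a_{t-1}^2}\Big)\ge\frac12\Big(1-\frac{b_t^2}{a_t^2}\Big)\ge\frac12\Big(\frac34-s_t^2\Big).
\]
By Step 1, $s_t^2\le s_{t-1}^2+1/5$ and $s_ts_{t-1}\ge-(\delta s_t)^2/4\ge-1/400$. Therefore
\[
\frac{R_t}{\alpha a_{t-1}}=\frac\omega2+s_{t-1}^2+(1-\omega)s_ts_{t-1}\ge\frac3{16}-\frac1{20}-\frac1{400}>\frac18 .
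\]

\textbf{Step 3: the other steps cost little.} At any step,
\[
\alpha a_{t-1}/8-R_t\le2|\delta a_t|+3\alpha a_{t-1}.
\]
Let $E=\sum_{t=2}^Te_t$. We sum the right-hand side over the three kinds of steps that are not calm.
\begin{itemize}
\item \emph{Steps with $t<k$.} For $i<k$ we have $|m_i|\le k\alpha(|g_1|+kD+E)$. By~\eqref{e:norm}, these steps contribute $\cO(h+\alpha|g_1|+\alpha E)$.
\item \emph{Steps with $t\ge k$ and $a_t\le80\alpha E_t$.} Since $a_{t-1}\le2a_t$, each contributes $\cO(\alpha E_t)$. The total is $\cO(\alpha E)$.
\item \emph{Steps with $a_t\le h$.} Here $a_{t-1}\le2h$, so $\delta a_t=\delta\hat a_t$ for the truncated sequence $\hat a_t=\min(a_t,2h)$. This sequence stays in $[0,2h]$ and falls by at most $2(1-\beta_2)h=2\alpha h$ per step. Its total variation is thus at most $2h+4\alpha hT$. These steps contribute $\cO(h+\alpha hT)$.
\end{itemize}

\textbf{Step 4: summation.} Sum~\eqref{e:R} over $t\le T$. Using $s_0=0$, $K_0=\zeta/2$, $K_T\ge a_T/2$, and $\alpha T\ge1$, we get
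\[
\alpha\sum_{t=1}^{T-1}(g_t+g_{t+1})s_t\ge\frac{a_T}2-\alpha|g_T|+\frac\alpha8\sum_{t=0}^{T-1}a_t-C\alpha\big(hT+|g_1|+E\big).
\]
By~\eqref{e:g}, $\alpha|g_T|\le a_T/50+h+\alpha E$. What remains of $a_T/2$ is at least $\alpha a_T/8$. Dividing by $\alpha$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Write $\bG_t=\nabla F(\bx_t)$, $S=\sum_{t=1}^T\|\ba_t\|_1$, and $\Gamma=\sum_{t=1}^T\|\bG_t\|_1$. These random variables are bounded, because the steps and the noise are. We may assume $Z<\infty$, and we note that $Z\ge2\sqrt\alpha\|\bsig\|_1$. We take $c_0\le1/2$.

\textbf{Step 1: the normalizer is small on average.} By~\eqref{e:norm}, $\alpha|g_{t,j}|\le|m_{t,j}|+\beta_1|m_{t-1,j}|\le2a_{t,j}$. Hence $\Gamma\le T\|\bsig\|_1+2S/\alpha$, and
\begin{equation}\label{e:Gamma}
\eta L_1\Gamma\le c_0(TZ+2S).
\end{equation}
Applying~\eqref{e:descent} at $\bx_1$ with $\bu=-\eta\operatorname{sign}(\bG_1)$ gives $\|\bG_1\|_1\le2\Delta/\eta+\eta\Lz$.

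Apply Lemma~\ref{l:key} to coordinate $j$ with $D=\eta L_{0,j}+2\sigma_j$ and $e_{t,j}=(|\delta G_{t,j}|-\eta L_{0,j})_+$. Assumption~\ref{a:smooth} gives $\sum_je_{t,j}\le\eta L_1\|\bG_{t-1}\|_1$. Summing over $j$ and using $\alpha T\ge1$, we obtain
\begin{equation}\label{e:S}
\frac S8\le\sum_{t<T}\langle\bg_t+\bg_{t+1},\bs_t\rangle+C\Big(\frac\Delta\eta+T\alpha\eta\Lz+TZ+\eta L_1\Gamma\Big).
\end{equation}
Summing~\eqref{e:trap} along the trajectory gives
\begin{equation}\label{e:sumtrap}
\sum_{t<T}\langle\bG_t+\bG_{t+1},\bs_t\rangle\le\frac{2\Delta}\eta+\frac{\eta^2}4\big(HT+L_1^2\Gamma\big).
\end{equation}

It remains to bound the contribution of the noise. First, $\E\langle\bxi_{t+1},\bs_t\rangle=0$. Next, fix a coordinate with $\sigma_j>0$, so that $\zeta_j>0$. Given the past, $a_{t,j}=a(m_{t,j})$ for an even, piecewise smooth function $a\ge\zeta_j$. For $m>0$, $a(m)$ is nondecreasing and $a(m)/m$ is nonincreasing. So $m\mapsto m/a(m)$ has slope in $[0,1/\zeta_j]$. Consequently $s_{t,j}$ is within $\alpha|\xi_{t,j}|/\zeta_j$ of the value it would take with $\xi_{t,j}=0$, and that value is determined by the past. Thus
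\begin{equation}\label{e:noise}
\E\langle\bxi_t,\bs_t\rangle\le\sum_j\alpha\sigma_j^2/\zeta_j\le Z .
\end{equation}
Take expectations in~\eqref{e:S} and insert~\eqref{e:sumtrap} and~\eqref{e:noise}. By~\eqref{e:Gamma}, the terms containing $\Gamma$ add up to at most $S/16+TZ$ when $c_0$ is small enough. Therefore
\begin{equation}\label{e:mean}
\frac{\E S}T=\cO\Big(\frac\Delta{\eta T}+\alpha\eta\Lz+H\eta^2+Z\Big).
\end{equation}

\textbf{Step 2: averaging.} Let a bar denote the average over the times $t-W+1,\dots,t$. Each iterate in this window is within $\eta W\le2\eta/\alpha\le1/L_1$ of $\bar\bx_t$ in the maximum norm. Apply~\eqref{e:lin} at $\bar\bx_t$ and average over the window. The linear terms cancel, leaving
\[
\|\nabla F(\bar\bx_t)-\bar\bG_t\|_1\le2H\eta^2/\alpha^2+2c_0^2\|\nabla F(\bar\bx_t)\|_1 .
\]
Since $2c_0^2\le1/2$,
\[
\|\nabla F(\bar\bx_t)\|_1\le2\|\bar\bg_t\|_1+2\|\bar\bxi_t\|_1+4H\eta^2/\alpha^2 .
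\]
Martingale differences are orthogonal, so $\E\|\bar\bxi_t\|_1\le\|\bsig\|_1/\sqrt W\le Z$. Finally,
\[
\bar\bg_t=\frac{\bm_t-\bm_{t-W}}{\alpha W}+\frac1W\sum_{i=t-W+1}^t\bm_{i-1}.
\]
As $\alpha W\ge1$, $\bm_0=0$, and $|\bm_i|\le\ba_i$, this gives $\sum_{t=W}^T\|\bar\bg_t\|_1\le3S$. Average over the $T-W+1\ge T/2$ windows and apply~\eqref{e:mean}.
\end{proof}

\end{document}
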